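# Likelihood ratios of approximate Langevin diffusions and the length of convex gradient flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** An error of size $\epsilon$ in the drift of a Langevin diffusion moves its equilibrium from $\pi$ to some $\tilde\pi$. We ask how large $\log(\tilde\pi/\pi)$ can be at a point. For gradient errors the answer is $\epsilon$ times a distance. We show that for general errors and log-concave targets, the distance must be replaced by the length $\ell(y)$ of the gradient flow of $-\log\pi$ started at $y$. For $k$-strongly log-concave targets on $\mathbb R^d$ and any $\eta\in(0,1]$,
$$|\log(\tilde\pi/\pi)(y)|\le(1+\eta)\,\epsilon\,\ell(y)+C_\eta\,\epsilon\,\big(\sqrt{d/k}+\epsilon/k\big).$$
No smoothness constant appears, and the leading coefficient cannot be taken below one. For log-concave targets on smooth convex bodies of diameter $D$, the worst-case log-ratio equals $\Lambda_d\,\epsilon D$ up to universal factors. Here $\Lambda_d$ is the largest ratio of length to displacement of a convex gradient flow; it is finite, but at least exponential in $d$. We also decide a conjecture of Huggins and Zou. Bounded errors with an integrable, nonincreasing radial envelope keep the ratio bounded when the target is log-concave, but need not do so otherwise.

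## 1. Introduction

Langevin samplers are often run with an inexact gradient, and then they converge to the wrong distribution. Huggins and Zou [HZ] bounded the Wasserstein distance between the target $\pi$ and the new equilibrium $\tilde\pi$ by a multiple of the drift error. Such a bound controls expectations of Lipschitz functions.

Other tasks depend on the ratio $f=\tilde\pi/\pi$. Examples are importance weighting, estimating a rare event to relative accuracy, and pure differential privacy. The ratio also appears in [HZ] itself. Their theorems assume that every $\pi$-integrable function is $\tilde\pi$-integrable, which is equivalent to $f$ being bounded.

If the drift error is a gradient $\nabla\phi$, then $f\propto e^\phi$. On a convex set of diameter $D$, an error of size $\epsilon$ then gives $|\log f|\le\epsilon D$, which is the usual analysis of the exponential mechanism [MT]. But errors caused by clipping, thresholding or a learned score are generally not gradients, and $\tilde\pi$ then has no closed form. *Can such an error distort the density more than a gradient error of the same size, and by how much?* It is not even clear that there is a bound independent of the steepness of the target.

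**Our contributions.** We answer this question for log-concave targets, with $C^2$ potentials and bounded $C^1$ errors.

- For strongly log-concave targets, we bound $|\log f(y)|$ by the error times the length of the descent path from $y$, plus terms independent of $y$ (Theorem 3.1). A large-sample limit shows that the leading term is sharp (Theorem 3.3).
- On smooth convex bodies, we determine the worst case up to a universal factor (Theorem 5.1). It is bounded uniformly over all log-concave targets, and it is exponentially larger in $d$ than for gradient errors.
- Huggins and Zou gave two criteria for $f$ to be bounded under gradient drifts, and suspected that they hold for general drifts. We prove the first for Langevin diffusions with log-concave targets, and give counterexamples to both in general (Theorem 6.1 and Proposition 6.2).

**Paper outline.** Section 2 fixes the setting, Section 3 states the main results, and Section 4 explains the method. Sections 5 and 6 treat convex bodies and decaying errors. Section 7 discusses earlier work. The proofs are in the appendices.

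## 2. Diffusions and preliminaries

We compare the exact and approximate diffusions
$$dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t,\qquad d\tilde X_t=(-\nabla U+v)(\tilde X_t)\,dt+\sqrt2\,dW_t$$
on a set $\mathcal X$, with normal reflection at the boundary if there is one.

**Assumption 2.A (Log-concave target, bounded error).**

1. $\mathcal X$ is $\mathbb R^d$ or a compact convex body with smooth boundary.
2. $U\in C^2(\mathcal X)$ is convex, and $\pi\propto e^{-U}$ is a probability density.
3. $v\in C^1(\mathcal X,\mathbb R^d)$ and $\|v\|_\infty\le\epsilon$.

We use the following standard facts [T, Be, BKRS]. The exact diffusion is reversible. Its semigroup $P_t$ has a positive symmetric kernel $p_t(y,x)$ with respect to $\pi$, which is a classical solution of the associated (Neumann) heat equation. The approximate diffusion has at most one invariant law $\tilde\pi$, and has one if $\mathcal X$ is compact or $U$ is strongly convex. The ratio $f=\tilde\pi/\pi$ is continuous and positive on $\mathcal X$. In the interior it lies in $W^{2,p}_{\rm loc}$ for all $p<\infty$ and solves
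$$\Delta f-(\nabla U+v)\cdot\nabla f+(v\cdot\nabla U-\operatorname{div}v)f=0.\tag{2.1}$$

**Definition.** Let $\bar U$ equal $U$ on $\mathcal X$ and $+\infty$ elsewhere. The *descent path* from $y$ is the solution of $\dot y_t\in-\partial\bar U(y_t)$ with $y_0=y$. Let $a_t$ be the norm of its right derivative, and put
$$\ell_T(y)=\int_0^Ta_t\,dt,\qquad \ell(y)=\ell_\infty(y).$$

On $\mathbb R^d$ this is the ordinary gradient flow. The speed $a_t$ is nonincreasing [Br]. If $\mathcal X=\mathbb R^d$ and $U$ is $k$-strongly convex, then $a_t\le e^{-kt}a_0$, so $\ell$ is continuous.

We write $x^\star$ for a minimizer of $U$, and define
$$\Lambda_d=\sup\ \ell(y)/|y-x^\star|,$$
the supremum being over strongly convex $U\in C^2(\mathbb R^d)$ and $y\ne x^\star$. By a theorem of Manselli and Pucci, $\Lambda_d\le e^{O(d\log d)}$ [MP, DDDL, GBR].

Unless stated otherwise, $C$ and $c$ are positive universal constants, and $C_\eta$ depends only on $\eta$.

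## 3. Main results

**Theorem 3.1 (Pointwise error induced by approximate drift).** *Suppose that Assumption 2.A holds and $U$ is $k$-strongly convex, $k>0$. Then for all $y\in\mathcal X$ and $\eta\in(0,1]$,*
$$|\log f(y)|\le(1+\eta)\,\epsilon\,\ell(y)+C_\eta\left(\epsilon\sqrt{d/k}+\epsilon^2/k\right).$$

**Remark 3.2 (Dependence on the parameters).** Each term is invariant under dilations of space. The bound involves no derivative of $v$ and no upper bound on $\nabla^2U$. If $U$ does have condition number $\kappa$, then $\ell(y)=O(\sqrt\kappa\,|y-x^\star|)$ [GBR].

To see why length appears, let the target concentrate, as a posterior does when the sample size $N$ grows.

**Theorem 3.3 (Large-sample limit).** *Let $U\in C^2(\mathbb R^d)$ be strongly convex. Let $\mathcal X$ be $\mathbb R^d$ or a closed ball centered at $x^\star$, and let $v$ be bounded and $C^1$. Let $f_N$ be the density ratio for the potential $NU$ and the error $v$. Then for every interior point $y$,*
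$$\lim_{N\to\infty}\log f_N(y)=\int_0^\infty v(y_t)\cdot\nabla U(y_t)\,dt.$$

The limit is the work done by $v$ along the descent path, traversed from $x^\star$ to $y$. For a gradient error it depends only on the endpoints. A general error can push along the path at every turn.

**Remark 3.4 (Tightness).** Take
$$v=\epsilon\,\nabla U/\sqrt{|\nabla U|^2+s}.\tag{3.1}$$
As $s\downarrow0$, the limit in Theorem 3.3 tends to $\epsilon\ell(y)$. Replacing $U$ by $NU$ leaves $\ell$ unchanged and sends the other terms of Theorem 3.1 to zero. So the factor $1+\eta$ cannot be replaced by any number below one.

The other two terms are also needed. Let $\pi=\mathcal N(0,I/k)$ and $y=0$. A constant error gives $\log f(0)=-\epsilon^2/(2k)$. The error (3.1), with $s\downarrow0$, gives $\log f(0)\to-\log\pi(e^{\epsilon|x|})\le-c\,\epsilon\sqrt{d/k}$.

## 4. Overview of analysis techniques

Equation (2.1) has a Feynman–Kac solution. Its potential contains $\operatorname{div}v$ and $v\cdot\nabla U$, and neither is controlled under our assumptions. For instance, in a narrow valley $|\nabla U(X_t)|$ is large even though the process barely moves.

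We instead reverse time in Girsanov's formula. This gives, in effect, $f(y)=\mathbb E[f(X_T)e^A]$ for the exact diffusion started at $y$. The exponent $A$ consists of a martingale, a term of size $\epsilon^2T$, and a term bounded by
$$\epsilon\int_0^T|\nabla\log p_t(y,X_t)|\,dt .$$
Here and below, gradients of $p_t$ act on the second variable.

The main step is Lemma A.2, which says roughly that
$$|\nabla\log p_t(y,X_t)|\le(1+\eta)\,a_{(1-\eta)t}+C_\eta\sqrt{d/t},$$
up to sub-Gaussian fluctuations. Thus the relative score of the diffusion is controlled by the speed of the *deterministic* flow, uniformly over convex potentials. Integrating in $t$ turns speed into length. It remains to choose $T$ so that $f(X_T)$ is harmless.

## 5. Application: worst-case likelihood ratios on convex bodies

Let $\Gamma_d$ be the smallest number such that
$$\|\log f\|_\infty\le\Gamma_d\,\epsilon\operatorname{diam}(\mathcal X)$$
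whenever Assumption 2.A holds with compact $\mathcal X\subset\mathbb R^d$. If only gradient errors were allowed, this constant would be at most one.

**Theorem 5.1 (Cost of a non-gradient error).** *If Assumption 2.A holds and $\mathcal X$ is compact with diameter $D$, then*
$$\|\log f\|_\infty\le C\epsilon\Big(\sup_y\ell(y)+\sqrt d\,D\Big).\tag{5.1}$$
*Moreover,*
$$\tfrac12\Lambda_d\le\Gamma_d\le C\Lambda_d .$$
*In particular, $\Gamma_d$ is finite and $\Gamma_d\ge\frac12\,5^{\lfloor(d-1)/2\rfloor/2}$.*

Up to a universal factor, the pointwise stability of log-concave Langevin samplers and the length of convex gradient flows are therefore measured by the same constant.

The lower bound uses the error (3.1), which changes only the magnitude of the drift and is always parallel to it. The construction is linear in $\epsilon$. Hence an error with $\epsilon D$ exponentially small in $d$ can change the density by a constant factor. In these examples the change occurs at points of low density.

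## 6. Extension: errors that decay at infinity

Appendix C of [HZ] shows that $f$ is bounded when both drifts are gradients, the error is bounded, and one of the following holds outside a ball:

1. $|v(x)|\le B|x|^{-1-\delta}$ for some $B,\delta>0$;
2. $x\cdot v(x)\le0$.

The authors suspect that the gradient hypothesis can be dropped. For log-concave targets this is true of the first criterion, in a stronger form.

**Theorem 6.1 (Integrable errors).** *Let Assumption 2.A hold with $\mathcal X=\mathbb R^d$. Suppose that $|v(x)|\le\omega(|x|)$, where $\omega:[0,\infty)\to[0,\infty)$ is nonincreasing and integrable. Then $\tilde\pi$ exists, and $f$ is bounded above and away from zero.*

**Proposition 6.2 (Counterexamples).** *On $\mathbb R^2$ there are smooth, globally Lipschitz drifts $\nabla\log\pi$ and $\nabla\log\pi+v$, with $v$ bounded and $f$ unbounded, in each of the following cases.*

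*(a) $\pi$ is Gaussian and $x\cdot v(x)=0$ everywhere.*

*(b) $\pi$ has all moments but is not log-concave, and $|v(x)|=O(|x|^{-3/2})$.*

One can make the exact drift non-gradient as well. Add to it a nonzero compactly supported field $u$ with $\operatorname{div}(\pi u)=0$, and keep the approximate drift unchanged. This changes neither equilibrium and alters the error only on a compact set.

## 7. Discussion

**Related work.** The closest results we know are those of Bogachev, Kosov and Shaposhnikov [BKS]. For strongly log-concave targets and bounded $v$, they prove $\pi(f\ge t)\le e^2e^{-\sigma(\log t)^2}$ with $\sigma$ of order $k/\epsilon^2$. They also prove that $f$ is bounded when $\pi$ is standard Gaussian and $v$ has compact support. Theorem 3.1 gives a two-sided bound at each point. For bounded $C^1$ errors, Theorem 6.1 extends their boundedness result to integrable decay and all $C^2$ log-concave targets.

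Monmarché and Wang [MW] control $\log f$ in order to prove logarithmic Sobolev inequalities, under assumptions involving derivatives of the perturbation. Privacy analyses of Langevin dynamics such as [CYS, BSA] give Rényi bounds of finite order or Gaussian trade-off bounds, which do not bound $\|\log f\|_\infty$. Integrable decay conditions are familiar from Ancona's comparison of Green functions for operators with bounded coefficients [An].

Several ingredients are borrowed. Time-reversal formulas for steady states are standard in statistical physics [KN, MN]. The line integral in Theorem 3.3 is what first-order perturbation of the Freidlin–Wentzell quasipotential predicts [FW]. Bounding a score by an entropy goes back to Hamilton [H] and the reverse logarithmic Sobolev inequality [BGL].

For $\Lambda_d$, a lower bound of order $\sqrt d$ is in [GBR]. We recall that exponential lower bounds were announced informally by S. Bubeck. We include a short construction for completeness (Lemma C.2) and claim no novelty for it. Realizing self-contracted curves as gradient flows is the subject of [DL].

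**Conclusion.** For log-concave targets, the worst pointwise effect of a drift error is set by the length of descent paths. Our results concern continuous time, and we have not made the bound in Theorem 6.1 explicit. Extending Theorem 3.1 to discretized chains is a natural next step.

## Appendix A. Estimates for the exact diffusion

Suppose that $U$ is $k$-strongly convex with $k\ge0$. Put $c_k(t)=k/[2(e^{2kt}-1)]\le1/(4t)$, with $c_0(t)=1/(4t)$. Wang's Harnack inequality [W], which allows a convex reflecting boundary, states that for $F\ge0$ and $\alpha>1$,
$$(P_tF(z))^\alpha\le P_tF^\alpha(x)\,\exp\Big(\frac{\alpha}{\alpha-1}c_k(t)|x-z|^2\Big).$$
We use three standard consequences.

By Hölder duality (see [AC]), for $r\notin(0,1)$,
$$\int p_t(z,\cdot)^r\,p_t(x,\cdot)^{1-r}\,d\pi\le e^{r(r-1)c_k(t)|x-z|^2}.\tag{A.1}$$

Taking $\alpha=2$, dividing by the exponential and integrating in $x$ gives
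$$\int p_t(z,\cdot)^2\,d\pi\le\Big(\int e^{-2c_k(t)|x-z|^2}\pi(dx)\Big)^{-1}.\tag{A.2}$$

Finally, take $\alpha=1+s$ and $z=x+se$, differentiate at $s=0$, and optimize over the vector $e$. For positive $F\in L^2(\pi)$ this gives, almost everywhere,
$$t\,|\nabla\log P_tF|^2\le\frac{P_t(F\log F)}{P_tF}-\log P_tF.\tag{A.3}$$

In the next two lemmas $X_0=y$, and $R_T=\sup_{t\le T}|X_t-y_t|$.

**Lemma A.1 (Tracking).** *For $s\ge0$, $\ \mathbb P(R_T\ge2\sqrt{dT}+s)\le e^{-s^2/(4T)}$. In particular, $\|R_T\|_q\le C\sqrt{T(d+q)}$ for $q\ge2$.*

*Proof.* By monotonicity of $\partial\bar U$, the drift and reflection terms do not increase $|X_t-y_t|$. The function $\psi(x)=(|x|^2+dT)^{1/2}$ satisfies $|\nabla\psi|\le1$ and $\Delta\psi\le\sqrt{d/T}$. So for $\lambda\ge0$,
$$\exp\big(\lambda\psi(X_t-y_t)-(\lambda^2+\lambda\sqrt{d/T})\,t\big)$$
is a supermartingale. Apply the maximal inequality with $\lambda=s/(2T)$. ∎

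**Lemma A.2 (Score and speed).** *For $t>0$, $\eta\in(0,\frac12]$ and $q\ge2$,*
$$\Big\|\Big(|\nabla\log p_t(y,X_t)|-\frac{a_{(1-\eta)t}}{\sqrt{1-\eta}}\Big)^+\Big\|_q\le C\eta^{-3/2}\sqrt{\frac{d+q}{t}}.$$

*Proof.* Put
$$s_0=(1-\eta)t,\qquad h=\eta^2t,\qquad s_1=s_0+h,\qquad \tau=t-s_1=\eta(1-\eta)t.$$
Abbreviate $p_s=p_s(y,\cdot)$ and $R=R_t$.

*Step 1: reduction to an entropy drop.* We have $p_t=P_\tau p_{s_1}$, and $p_{s_1}\in L^2(\pi)$ by (A.2). By reversibility, the law of $X_{s_1}$ given $X_t=x$ is $p_{s_1}(z)P_\tau(x,dz)/p_t(x)$. Thus (A.3) reads
$$\tau\,|\nabla\log p_t(X_t)|^2\le\mathbb E[H\mid X_t],\qquad H=\log p_{s_1}(X_{s_1})-\log p_t(X_t).\tag{A.4}$$

*Step 2: a reference measure.* Let $w=y_{s_0}$. Let $-\mathbf a$ be the right derivative of the descent path at $s_0$. Then $\mathbf a\in\partial\bar U(w)$ and $a:=|\mathbf a|=a_{s_0}$. With $\lambda=\sqrt{d/t}$, define the probability measure $\nu=g\pi$ by
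$$g(x)=Z^{-1}\exp\big(\mathbf a\cdot(x-w)-\lambda|x-w|\big).$$
The convex function $\bar U(x)-\mathbf a\cdot x$ is minimal at $w$, so it is nondecreasing along rays from $w$. Under $\nu$, the variable $|x-w|$ is therefore stochastically dominated by a Gamma variable of shape $d$ and rate $\lambda$. Hence
$$\nu(|x-w|^2)\le d(d+1)/\lambda^2\le2dt.$$

*Step 3: splitting $H$.* Put $m(z)=\int e^{-|x-z|^2/(2h)}\pi(dx)$ and
$$\xi_1=\log\frac{p_{s_1}(X_{s_1})}{p_h(X_{s_0},X_{s_1})},\qquad \xi_2=\log\big(p_h(X_{s_0},X_{s_1})\,m(X_{s_0})\big),\qquad \xi_3=\log\frac{g(X_t)}{p_t(X_t)}.$$
Conditioning on $X_{s_0}$ gives $\mathbb Ee^{\xi_1}=1$ and, by (A.2), $\mathbb Ee^{\xi_2}\le1$. Also $\mathbb Ee^{\xi_3}=1$. So $\|\xi_i^+\|_{q/2}\le q/2$ for each $i$. By construction,
$$H=\xi_1+\xi_2+\xi_3-\log m(X_{s_0})-\log g(X_t).$$

Write $m(z)=\nu\big(e^{-|x-z|^2/(2h)}/g\big)$. Jensen's inequality, Step 2 and $|X_{s_0}-w|\le R$ give
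$$-\log m(X_{s_0})\le-\log Z+\frac{2dt+R^2}{h}+a\sqrt{2dt}.$$
Since the speed is nonincreasing, $|X_t-w|\le R+\eta ta$. Therefore
$$-\log g(X_t)\le\log Z+(a+\lambda)(R+\eta ta).$$
The unknown constant $Z$ cancels in the sum. Setting $\chi^2=d+R^2/t+\sum_i\xi_i^+$, we obtain
$$H\le\eta ta^2+3a\sqrt t\,\chi+3\chi^2/\eta^2.$$

*Step 4: conclusion.* Let $\bar\chi=\mathbb E[\chi^2\mid X_t]^{1/2}$. By Lemma A.1, $\|\bar\chi\|_q\le\|\chi\|_q\le C\sqrt{d+q}$. Substituting in (A.4) and using $\tau\ge\eta t/2$,
$$|\nabla\log p_t(X_t)|^2\le\frac{a^2}{1-\eta}+\frac{6a\bar\chi}{\eta\sqrt t}+\frac{6\bar\chi^2}{\eta^3t}\le\Big(\frac a{\sqrt{1-\eta}}+\frac{3\bar\chi}{\eta^{3/2}\sqrt t}\Big)^2.\qquad∎$$

**Proposition A.3 (Representation of the ratio).** *Suppose that $\tilde\pi$ exists, and let $y\in\mathcal X$ and $0<\delta<T$. One can realize $(X_t)_{\delta\le t\le T}$, the exact diffusion started from $y$ at time $0$, together with random variables $A[u]$ indexed by bounded Borel vector fields $u$, so that the following hold.*

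1. *$P_\delta f(y)=\mathbb E[f(X_T)e^{A[v]}]$.*
2. *If $\|u\|_\infty\le\epsilon'$ and $\eta\in(0,1]$, then $\|e^{|A[u]|}\|_2\le e^{\mathcal E}$, where*
$$\mathcal E=(1+\eta)\,\epsilon'\ell_T(y)+C_\eta\big(\epsilon'\sqrt{dT}+\epsilon'^2T\big).$$
3. *$A[u]=A[u']$ almost surely on the event that $u=u'$ along the path.*

*Proof.* Under $\mathbb P$, let $(Z_s)_{0\le s\le T-\delta}$ be the stationary exact diffusion, driven by $W$. Define
$$A[u]=\frac1{\sqrt2}\int_0^{T-\delta}u(Z_s)\cdot dW_s-\frac14\int_0^{T-\delta}|u(Z_s)|^2\,ds.$$
Property 3 is the locality of stochastic integrals.

By Girsanov's theorem, $Z$ is the stationary approximate diffusion under $f(Z_0)e^{A[v]}\,\mathbb P$. Hence
$$P_\delta f(y)=\int p_\delta(y,\cdot)\,d\tilde\pi=\mathbb E_{\mathbb P}\big[f(Z_0)\,e^{A[v]}\,p_\delta(y,Z_{T-\delta})\big].$$
Let $\mathbb Q=p_\delta(y,Z_{T-\delta})\,\mathbb P$ and $X_t=Z_{T-t}$. By reversibility, $X$ has the required law under $\mathbb Q$. This proves property 1.

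The density process of $\mathbb Q$ is $p_{T-s}(y,Z_s)$. By Itô's formula and Girsanov's theorem, $dB_s=dW_s-\sqrt2\,\nabla\log p_{T-s}(y,Z_s)\,ds$ defines a $\mathbb Q$-Brownian motion. Therefore
$$|A[u]|\le\Big|\frac1{\sqrt2}\int u(Z_s)\cdot dB_s\Big|+\epsilon'\int_\delta^T|\nabla\log p_t(y,X_t)|\,dt+\frac{\epsilon'^2T}4 .$$
The martingale has $L^q$ norm at most $C\epsilon'\sqrt{qT}$. Lemma A.2 and Minkowski's inequality now give, for $\eta\le\frac12$,
$$|A[u]|\le(1-\eta)^{-3/2}\epsilon'\ell_T(y)+\epsilon'^2T/4+C_\eta\,\epsilon'\sqrt T\,\zeta,$$
where $\zeta\ge0$ and $\|\zeta\|_q\le\sqrt{d+q}$ for all $q\ge2$.

For a standard Gaussian vector $G$ in $\mathbb R^d$, this implies $\|\zeta\|_q\le C\||G|\|_q$ for all $q\ge1$. Comparing power series and using Gaussian concentration,
$$\mathbb Ee^{\theta\zeta}\le\mathbb Ee^{C\theta|G|}\le e^{C\theta\sqrt d+C^2\theta^2/2}\qquad(\theta\ge0).$$
Property 2 follows after renaming $\eta$. ∎

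All estimates below are uniform in $\delta$. On compact $\mathcal X$, $P_\delta f\to f$ uniformly as $\delta\downarrow0$, so there we write them directly for $f(y)$.

## Appendix B. Proofs of the main results in Section 3

*Proof of Theorem 3.1.* Assume $\epsilon>0$ and $x^\star=0$, and put $\rho=\sqrt{d/k}+\epsilon/k$.

*Step 1: moments of $f$.* We claim that
$$\pi(f^r)\le e^{Cr^2\epsilon^2/k}\qquad(|r|\ge2).\tag{B.1}$$
Start both diffusions at the same point, drawn from $\tilde\pi$, and drive them by the same noise. Strong convexity keeps them within distance $\epsilon/k$. Letting time tend to infinity gives a coupling $(x,x')$ of $(\pi,\tilde\pi)$ with $|x-x'|\le\epsilon/k$.

Let $p$ and $\tilde p$ be the two kernels at time $1/k$, both with respect to $\pi$. Then $1=\mathbb E\,p(x,\cdot)$ and $f=\mathbb E\,\tilde p(x',\cdot)$. Joint convexity of $(s,s')\mapsto s^rs'^{1-r}$ and the Cauchy–Schwarz inequality give
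$$\pi(f^r)\le\mathbb E\Big[\Big(\int\tilde p(x',\cdot)^{2r}p(x',\cdot)^{1-2r}d\pi\Big)^{1/2}\Big(\int p(x',\cdot)^{2r-1}p(x,\cdot)^{2-2r}d\pi\Big)^{1/2}\Big].$$
The first integral is at most $e^{2r(2r-1)\epsilon^2/(4k)}$, by Girsanov's theorem and Jensen's inequality. The second is at most $e^{(2r-1)(2r-2)\epsilon^2/(4k)}$, by (A.1). This proves (B.1).

*Step 2: the endpoint.* Take $T=k^{-1}\log(e+|y|/\rho)$. Since $\bar U-k|x|^2/2$ is nondecreasing along rays from $0$, we have $\pi(|x|^2)\le d/k$. By (A.2) and Jensen's inequality,
$$\log\int p_T(y,\cdot)^2d\pi\le\frac{2k(|y|^2+\rho^2)}{e^{2kT}-1}\le2k\rho^2.$$
Let $\theta=2k\rho/\epsilon\ge2$. By Cauchy–Schwarz and (B.1),
$$\log\|f(X_T)^{\pm1}\|_2\le\frac1\theta\log\mathbb E f(X_T)^{\pm\theta}\le\frac{k\rho^2+C\theta^2\epsilon^2/k}{\theta}\le C\epsilon\rho.$$

*Step 3: conclusion.* Write $A=A[v]$. We have
$$\big(\mathbb E[f(X_T)^{-1}e^{-A}]\big)^{-1}\le\mathbb E[f(X_T)e^A].$$
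Proposition A.3 and Cauchy–Schwarz therefore give $|\log P_\delta f(y)|\le\mathcal E+C\epsilon\rho$.

Since $kT\ge1$, for every $s>0$,
$$\sqrt{dT}+\epsilon T\le\rho\log(e+|y|/\rho)\le s|y|+\rho\log(e+1/s).$$
Also $|y|\le\ell(y)$. Choosing $s=\eta/C_\eta$ yields
$$|\log P_\delta f(y)|\le(1+2\eta)\,\epsilon\,\ell(y)+C'_\eta\,\epsilon\rho.$$

Now let $\delta\downarrow0$ and rename $\eta$. On $\mathbb R^d$, $P_\delta f\to f$ in $L^1(\pi)$, so the bound holds almost everywhere. It then holds everywhere because $f$ and $\ell$ are continuous. ∎

*Proof of Theorem 3.3.* Theorem 3.1 applied to $NU$ gives, uniformly in $x$,
$$|\log f_N(x)|\le2\epsilon\,\ell(x)+o(1).\tag{B.2}$$
Choose a closed ball centered at $x^\star$ that lies in the interior of $\mathcal X$ and has $y$ in its interior. The descent path stays in the interior of this ball, since $|y_t-x^\star|$ is nonincreasing. Let
$$dY_t=-(\nabla U+v/N)(Y_t)\,dt+\sqrt{2/N}\,dW_t,\qquad Y_0=y,$$
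and let $\tau$ be the minimum of $T$ and the exit time from the ball. Equation (2.1) for $NU$, divided by $N$, and the Itô–Krylov formula give
$$f_N(y)=\mathbb E\Big[f_N(Y_\tau)\exp\int_0^\tau\big(v\cdot\nabla U-N^{-1}\operatorname{div}v\big)(Y_t)\,dt\Big].$$
For fixed $T$, the integrand of this expectation is bounded uniformly in $N$. Also $Y$ converges to the descent path in probability, uniformly on $[0,T]$. By (B.2) and the continuity of $\ell$,
$$\limsup_N\Big|\log f_N(y)-\int_0^Tv(y_t)\cdot\nabla U(y_t)\,dt\Big|\le2\epsilon\,\ell(y_T).$$
The right side tends to zero as $T\to\infty$. ∎

## Appendix C. Analysis on convex bodies

**Lemma C.1.** *Under Assumption 2.A, $\ell(y)\le\Lambda_d|y-x^\star|$ for every minimizer $x^\star$.*

*Proof.* Replace $\bar U$ by its Moreau envelope, which has the same minimizers. Add a small multiple of $|x-x^\star|^2$, and then mollify. This gives smooth strongly convex potentials whose minimizers tend to $x^\star$. Their descent paths converge to the original path uniformly on bounded time intervals [Br]. Length is lower semicontinuous under this convergence. ∎

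**Lemma C.2.** *With $m=\lfloor(d-1)/2\rfloor$, we have $\Lambda_d\ge5^{m/2}$.*

*Proof.* In $\mathbb R\times\mathbb C^m$, consider the curve
$$\gamma(t)=\big(t,\ (\alpha_je^{i\lambda_jt}/\lambda_j)_{j\le m}\big),\qquad 0\le t\le1,\qquad\alpha_j^2=4\cdot5^{j-1}.$$
Its length is $5^{m/2}$. The function $\Phi(s)=|\gamma(t+s)-\gamma(t)|^2$ does not depend on $t$. It satisfies $\Phi'(s)=2sG_m(s)$, where
$$G_j(s)=1+\sum_{i\le j}\alpha_i^2\,\frac{\sin\lambda_is}{\lambda_is},\qquad G_j(0)=5^j.$$

Suppose that $G_{j-1}>0$ on $[0,1]$. Near zero, $G_{j-1}>0.88\cdot5^{j-1}$. Since $\sin x/x\ge-0.22$, it follows that $G_j>0$ there, for every $\lambda_j$. Away from zero, $G_j>0$ once $\lambda_j$ is large. So we can choose arbitrarily large frequencies with $G_m>0$ on $[0,1]$.

Put $h=1/n$ and $x_j=\gamma(jh)$. The function $\Phi'$ increases near zero and is positive on $(0,1]$. Hence, for large $n$, $i\ge j$ and $s=(i-j)h$,
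$$2(x_j-x_{j-1})\cdot(x_i-x_j)=\int_0^h\big(\Phi'(s+u)-\Phi'(u)\big)\,du\ge0.$$
Define
$$U(x)=\sum_{j=1}^n\delta^j\big[\big((x_j-x_{j-1})\cdot(x_j-x)\big)^+\big]^3+\delta^{n+1}|x-x_n|^2.$$
This function is $C^2$ and strongly convex, with minimizer $x_n$.

The gradient flow of the $j$th term alone moves from $x_{j-1}$ along the segment toward $x_j$. After time $\delta^{-j-1/2}$ it is within $o(1)$ of $x_j$, as $\delta\downarrow0$. On this segment the earlier terms have zero gradient, and the later terms have gradient $O(\delta^{j+1})$. By monotonicity of $\nabla U$, the distance between this motion and a descent path of $U$ grows by at most $O(\delta^{1/2})$ during that time.

By induction, the descent path from $x_0$ passes within $o(1)$ of $x_1,\dots,x_n$, in order. Letting $\delta\downarrow0$ and then $n\to\infty$ gives $\Lambda_d\ge5^{m/2}/|\gamma(1)-\gamma(0)|$. The denominator tends to one as the frequencies grow. ∎

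*Proof of Theorem 5.1.* We first show that
$$e^{-D^2/T}\le p_T\le e^{D^2/T}.\tag{C.1}$$
Write $F=p_{T/2}(y,\cdot)$ and $G=p_{T/2}(z,\cdot)$, so that $p_T(y,z)=\pi(FG)$. The upper bound follows from Cauchy–Schwarz and (A.2). For the lower bound, Hölder's inequality gives $1=\pi(F)^3\le\pi(F^2/G)\,\pi(FG)$, and we apply (A.1) with $r=2$.

Let $M=\max f\ge1$ and $A=A[v]$. Let $\mathcal E$ be the bound of Proposition A.3 with $\eta=1$, maximized over $y$. By (C.1), $\mathbb Ef(X_T)$ lies between $e^{-D^2/T}$ and $e^{D^2/T}$. Cauchy–Schwarz gives
$$f(y)\le\big(Me^{D^2/T}\big)^{1/2}e^{\mathcal E},\qquad f(y)\ge\frac{\big(\mathbb E\sqrt{f(X_T)}\big)^2}{\mathbb Ee^{-A}}\ge M^{-1}e^{-2D^2/T-\mathcal E}.$$
The first inequality implies $\log M\le D^2/T+2\mathcal E$. Together they give
$$\|\log f\|_\infty\le3D^2/T+3\mathcal E.\tag{C.2}$$

Put $S=\epsilon(\sup\ell+\sqrt d\,D)$. If $S\ge1$, take $T=D^2/S$. Then $\mathcal E\le CS$, and (5.1) follows from (C.2).

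If $S<1$, take $T=4D^2$. Again $\mathcal E\le CS$, and (C.2) gives $\|\log f\|_\infty\le C$. Moreover,
$$|f(y)-1|\le\big|\pi\big((p_T(y,\cdot)-1)(f-1)\big)\big|+M\,\mathbb E|e^A-1|\le(e^{1/4}-1)\|f-1\|_\infty+CS.$$
Hence $\|f-1\|_\infty\le CS$. Since $f\ge c$, this proves (5.1).

Lemmas C.1 and C.2 now give $\Gamma_d\le C(\Lambda_d+\sqrt d)\le C'\Lambda_d$.

For the lower bound, fix a strongly convex $U\in C^2(\mathbb R^d)$ and $y\ne x^\star$. Let $\mathcal X$ be the ball centered at $x^\star$ with any radius $r>|y-x^\star|$. Theorem 3.3, applied to the error (3.1) with $s\downarrow0$, gives $2r\,\Gamma_d\ge\ell(y)$. Hence $\Gamma_d\ge\Lambda_d/2$. ∎

## Appendix D. Deciding the integrability conjecture

*Proof of Theorem 6.1.* Translate so that $x^\star=0$. This replaces $\omega$ by another nonincreasing integrable function. Since $U$ is convex and $e^{-U}$ is integrable, there is $\mu>0$ such that
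$$x\cdot\nabla U(x)\ge U(x)-U(0)\ge\mu|x|\quad\text{for large }|x|.$$

Let $f_n$ be the density ratio for the two diffusions reflected in the ball of radius $n$. The descent paths in this ball are the unconstrained ones. Let $M(s)$ and $m(s)$ be the maximum and minimum of $f_n$ on $\{|x|\le\min(s,n)\}$. We bound $f_n$ uniformly in $n$.

*Step 1: moving inward.* Fix $\kappa\in(0,\frac18]$, and let $r=|y|$ satisfy $r_0\le r\le n$. Here $r_0\ge1$ is large, depending on $\kappa$ but not on $n$. Let $T$ be the time at which $|y_T|=(1-2\kappa)r$. Then $T\le2\kappa r/\mu$, and $\ell_T(y)\le\Lambda_dr$ by Lemma C.1.

Put $u=v\,\mathbf 1\{|x|\ge r/4\}$. By Proposition A.3, there is a constant $K$, independent of $n$, $r$ and $\kappa$, such that
$$\|e^{|A[v]|}\|_2\le e^{Kr},\qquad\|e^{|A[u]|}\|_2\le e^{\sigma(r)},\qquad\sigma(r):=Kr\,\omega(r/4).$$

Let $G$ and $G'$ be the events that $\sup_{\delta\le t\le T}|X_t-y_t|$ is at most $\kappa r$ and at most $r/2$, respectively. On $G'$ the path stays in $\{|x|\ge r/4\}$, so $A[v]=A[u]$. On $G\subset G'$ we also have $|X_T|\le(1-\kappa)r$. For large $r_0$, Lemma A.1 gives
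$$\mathbb P(G^c)\le e^{-\mu\kappa r/32},\qquad\mathbb P(G'^c)\le e^{-\mu r/(128\kappa)}.$$
Fix $\kappa$ so small that $\mu/(256\kappa)\ge K+1$. Then $\mathbb E[e^{A[v]};G'^c]\le e^{-r}$.

Put $\beta(r)=e^{-\mu\kappa r/64}+e^{-r}$. Splitting the representation over $G$, $G'\setminus G$ and $G'^c$ gives
$$f_n(y)\le e^{\sigma(r)}\big[M((1-\kappa)r)+\beta(r)M(n)\big].$$
Restricting it to $G$, and using $\mathbb E[e^{A[u]};G]\ge\mathbb P(G)^2/\mathbb Ee^{-A[u]}$, gives
$$f_n(y)\ge e^{-\sigma(r)}(1-\beta(r))^2\,m((1-\kappa)r).$$

*Step 2: iteration.* Let $r_j=r_0(1-\kappa)^{-j}$ and $\sigma_j=Kr_{j+1}\,\omega(r_j/4)$. Since $\omega$ is nonincreasing and integrable, we can choose $r_0$ so that $\sum_j\sigma_j\le\frac1{10}$ and $\sum_j\beta(r_j)\le\frac1{10}$. Step 1 gives
$$M(r_{j+1})\le e^{\sigma_j}\big[M(r_j)+\beta(r_j)M(n)\big],\qquad m(r_{j+1})\ge e^{-\sigma_j}(1-\beta(r_j))^2\,m(r_j).$$
Iterating, and absorbing the multiple of $M(n)$, we get $M(n)\le2M(r_0)$ and $m(n)\ge m(r_0)/2$.

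For $n>r_0+1$, the interior Harnack inequality for (2.1) gives $M(r_0)\le K'm(r_0)$, with $K'$ independent of $n$. Since $m(n)\le1\le M(n)$, we conclude that $|\log f_n|\le\log(4K')$.

*Step 3: the limit.* Extend $f_n$ by zero, and let $f$ be a weak-$*$ limit point in $L^\infty(\pi)$. Then $f\pi$ is a probability measure, and $f$ obeys the same two-sided bound. The reflected and unreflected approximate diffusions agree until they reach radius $n$, and the latter does not explode. Their semigroups applied to a bounded function therefore converge pointwise and boundedly. The invariant laws of the reflected processes are dominated by a fixed multiple of $\pi$, so invariance passes to the limit. By uniqueness, $\tilde\pi=f\pi$. ∎

*Proof of Proposition 6.2(a).* Let $U=x_1^2/2+x_2^2$ and
$$v(x)=\psi(|x|)\,\frac{x_1x_2}{|x|^3}\,(-x_2,x_1),$$
where $\psi$ is smooth, takes values in $[0,1]$, vanishes near $0$ and equals $1$ on $[1,\infty)$. Then $v$ and its derivatives are bounded, and $x\cdot v=0$. The function $v\cdot\nabla U=\psi\,x_1^2x_2^2/|x|^3$ is nonnegative and Lipschitz.

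In this proof, constants may depend on $\psi$. Since $\ell(x)\le|x_1|+|x_2|$, Theorem 3.1 gives $\log f(x)\ge-C(1+|x|)$.

Start $dY_t=-(\nabla U+v)(Y_t)\,dt+\sqrt2\,dW_t$ at $y=(s,s)$. The descent path is $y_t=(se^{-t},se^{-2t})$, and strong convexity gives $\sup_t\mathbb E|Y_t-y_t|\le C$. By (2.1),
$$f(Y_t)\exp\int_0^t(v\cdot\nabla U-\operatorname{div}v)(Y_r)\,dr$$
is a positive local martingale, hence a supermartingale. Jensen's inequality at time $T=\log s$ gives, for large $s$,
$$\log f(s,s)\ge\mathbb E\log f(Y_T)+\int_0^T(v\cdot\nabla U)(y_t)\,dt-CT\ge cs-C\log s.$$
So $f$ is unbounded. ∎

*Proof of Proposition 6.2(b).* The target will have a long spiral valley. Use polar coordinates $(r,\theta)$ and put $s=\sqrt r-\theta$. Let $w_1,w_2\ge0$ be smooth $2\pi$-periodic functions with mean one and disjoint supports. For large $r$, define
$$g_i=\sqrt r+\int_0^s(w_i-1),\qquad\varrho=w_1(s)+1/r.$$
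These functions are single-valued. Extend them smoothly to the plane with $g_1,\varrho>0$. For large $r$,
$$g_i=\sqrt r+O(1),\qquad\nabla g_i=\frac{w_i}{2\sqrt r}\,e_r+\frac{1-w_i}{r}\,e_\theta.$$

Let $J$ be the quarter turn with $Je_\theta=e_r$. Define
$$\tilde\pi\propto e^{-g_2^2}/\varrho,\qquad\pi\propto\tilde\pi/g_1,\qquad\tilde b=\nabla\log\tilde\pi-\tfrac12\varrho\,J\nabla g_2.$$
Both densities are $O(re^{-r+O(\sqrt r)})$, so they have all moments.

We check that the drifts are Lipschitz. We have $|\nabla g_i|=O(r^{-1/2})$, $|\nabla^2g_i|=O(1/r)$ and $|\nabla^2\varrho|=O(1/r)=O(\varrho)$. A smooth nonnegative periodic function satisfies $(w_1')^2=O(w_1)$, so $|\nabla\varrho|^2=O(w_1/r+r^{-4})=O(\varrho^2)$. Hence $\nabla\log\pi$ and $\tilde b$ have bounded derivatives.

The field $\tilde\pi\varrho J\nabla g_2\propto e^{-g_2^2}J\nabla g_2$ is divergence-free. So $\tilde\pi$ solves the stationary Fokker–Planck equation for $\tilde b$, and it is invariant because $\tilde b$ is Lipschitz [BKRS].

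Finally, $w_1w_2=0$ gives $w_1J\nabla g_2=w_1e_r/r$. Therefore
$$v=\tilde b-\nabla\log\pi=\frac{\nabla g_1}{g_1}-\frac12\varrho\,J\nabla g_2=\frac{w_1}{2r}e_r-\frac{w_1}{2r}e_r+O(r^{-3/2})=O(r^{-3/2}).$$
But $f\propto g_1=\sqrt r+O(1)$ is unbounded. ∎
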